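# On Minimax Identification from Infinitely Many Observations: Duality and Existence of Borel Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mean-square estimation of a finite-dimensional random vector from countably many observations is studied. All variables are centered. Their joint distribution is arbitrary, except that its covariance matrix lies in a given set closed under countable mixtures. The minimax risk over all Borel estimators is proved to equal the value of the dual problem posed on the *closure* of this set, which may exceed the value on the set itself. In particular, for wide-sense stationary sequences with prescribed band powers, the accuracy of the classical robust Wiener filter can be out of reach of every Borel estimator.

For a scalar estimand and no duality gap, all Borel minimax estimates are shown to be linear. For a convex compact set of observation covariances, they exist in all corresponding convex compact models if and only if the space of linear statistics is reflexive. The existence of universally measurable minimax estimates in all convex compact models is shown to be independent of ZFC.

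## 1 Introduction

Pankov, Platonov and Siemenikhin [1, Theorem 5] established a minimax version of the theorem on normal correlation. Suppose that finitely many observations are made, the mean is known, and the covariance lies in a convex compact set. Then a linear estimate is minimax among all Borel estimates, and its risk is the value of a dual optimization problem. In [1, Section 6] the unknown element becomes infinite-dimensional, but the number of observations stays finite.

Filtering, interpolation and prediction involve infinitely many observations. A linear estimate is then usually understood as a mean-square limit. To evaluate it on the data, one passes to an almost surely convergent subsequence, and this subsequence depends on the unknown covariance. An estimator, however, must be a single function of the data. We determine what remains of the theorem of [1] under this requirement:

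- the minimax risk over Borel estimators is the value of the dual problem on the closure of the uncertainty set, provided that the set is closed under countable mixtures (Theorem 1);
- if the estimand is scalar and there is no duality gap, every Borel minimax estimate is a uniform mean-square limit of finite linear combinations of the observations (Theorem 2);
- for convex compact sets, Borel minimax estimates exist for all estimands exactly when a Banach space attached to the observations is reflexive (Theorem 3);
- for universally measurable estimators, existence is undecidable even in an elementary measurement model (Theorem 4).

As in [1, Theorem 5], all distributions with the admissible moments are allowed. Our lower bounds use this freedom. They are not claimed for normal or strictly stationary processes, or when signal and noise are required to be independent.

The optimality of linear estimates is studied further in [2], singular models in [3], and linear estimation in Hilbert spaces in [4]. The general saddle-point approach is that of [5]. Robust Wiener filters [6, 7] are optimal among transfer functions. Section 7 shows that the value so obtained can differ from the minimax risk of Borel estimators, and need not be attained when the two agree.

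The closest predecessor of our lower bound is Blackwell's theorem [8] that no Borel function identifies the limit of every sequence converging in probability. Here the sequences must obey prescribed covariance constraints, and the exact error is required. We combine an odd convolution kernel, of the kind behind Menshov's divergent orthogonal series [9], with the Galvin–Prikry theorem [10]. The use of medial limits [11] to choose one version of a limit for many distributions is known; see [12]. The first step in the proof of Theorem 2 resembles the fact that estimators unbiased under all error distributions are linear [13].

## 2 Model description

Below, $\mathbf R^\infty$ is the space of real sequences with the product topology, and $A^*$ is the transpose of $A$. For infinite matrices, $A\le B$ means that $b^*Ab\le b^*Bb$ for all finitely supported $b$. Convergence, compactness and the closure $\mathrm{cl}[\cdot]$ of sets of matrices are understood entrywise.

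The vector $x\in\mathbf R^m$ is to be estimated from $y=(y_1,y_2,\dots)\in\mathbf R^\infty$. For $z=\mathrm{col}[x,y]$ it is known that

$$\mathbf E\{z\}=0,\qquad \mathbf{cov}(z,z)=R=\begin{pmatrix}R_x&R_{xy}\\R_{yx}&R_y\end{pmatrix}\in\mathcal R. \tag{1}$$

Throughout, $\mathcal R$ is a nonempty set of positive-semidefinite matrices, each diagonal entry is bounded on $\mathcal R$, and

$$R_n\in\mathcal R,\quad w_n\ge0,\quad \sum_{n=1}^\infty w_n=1\quad\Longrightarrow\quad\sum_{n=1}^\infty w_nR_n\in\mathcal R. \tag{2}$$

Thus $\mathrm{cl}[\mathcal R]$ is convex and compact. Let $\mathcal P$ be the class of all distributions satisfying (1). Put $\mathcal K=\{R_y:R\in\mathcal R\}$, and let $\mathcal Q$ be the class of centered distributions of $y$ with covariance in $\mathcal K$.

The model has the following features:

- every convex compact set satisfies (2);
- so do the usual nonclosed classes of spectral densities, defined by band powers or by contamination;
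- observations in a separable Hilbert space are included through their coordinates;
- no covariance is assumed to be nonsingular.

## 3 Problem statement

Let $\mathcal B$ be the class of Borel maps $f:\mathbf R^\infty\to\mathbf R^m$. Put

$$\Im(f,\mathbf P)=\mathbf E_{\mathbf P}\|f(y)-x\|^2,\qquad V=\inf_{f\in\mathcal B}\sup_{\mathbf P\in\mathcal P}\Im(f,\mathbf P).$$

**Definition 1** *An estimator $f\in\mathcal B$ is minimax if $\sup_{\mathbf P\in\mathcal P}\Im(f,\mathbf P)=V$.*

Let $\mathcal L$ be the class of linear estimators that use finitely many observations. The risk of $F\in\mathcal L$ is a continuous affine function $J(F,R)$ of the covariance. Define

$$\overline J(F)=\sup_{R\in\mathcal R}J(F,R),\qquad \underline J(R)=\inf_{F\in\mathcal L}J(F,R),\qquad v=\inf_{F\in\mathcal L}\overline J(F).$$

The dual functional $\underline J$ is concave. It is the least risk of any estimator under the normal distribution with covariance $R$. Hence $\sup_{\mathcal R}\underline J\le V\le v$.

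**Definition 2** *The model has no duality gap if*

$$V=\sup_{R\in\mathcal R}\underline J(R). \tag{3}$$

The *space of linear statistics* $\mathcal E$ is the completion of the finitely supported forms $a(y)=a^*y$, modulo null forms, in the norm

$$\|a\|_{\mathcal E}=\sup_{K\in\mathcal K}(a^*Ka)^{1/2}.$$

Every $a\in\mathcal E$ defines a Borel estimator. Indeed, choose finite forms with $\|a_n-a\|_{\mathcal E}\le2^{-n}$. Then $a_n(y)$ converges almost surely under every $\mathbf Q\in\mathcal Q$. We take $a(y)$ to be the limit where it exists and zero elsewhere. The functional $\overline J$ extends continuously to $\mathcal E^m$ and remains the worst-case risk there.

## 4 Main results

### 4.1 Minimax risk and the dual problem

**Theorem 1** *Under the assumptions of Section 2,*

$$\inf_{f\in\mathcal B}\sup_{\mathbf P\in\mathcal P}\Im(f,\mathbf P)=\inf_{F\in\mathcal L}\sup_{R\in\mathcal R}J(F,R)=\max_{R\in\mathrm{cl}[\mathcal R]}\underline J(R). \tag{4}$$

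So no Borel processing of the whole infinite record improves on the worst-case accuracy approached by finite linear estimates. Relation (3) holds exactly when passing to the closure does not increase the dual value. In particular, it holds for compact $\mathcal R$.

Condition (2) cannot be weakened to convexity. Let the $y_k$ be uncorrelated, with finitely many nonzero variances of sum at most one, and let $x=\sum y_k$. Then $V=0$ and $v=1$.

**Corollary 1** *Let $H$ be a bounded Borel function on the circle with $H(-\lambda)=\overline{H(\lambda)}$. Let $(y_k)_{k\in\mathbf Z}$ range over all real centered wide-sense stationary sequences of unit variance, and let $x$ be the output at time zero of the filter with transfer function $H$. Then*

$$V=\inf_{G\ \mathrm{continuous}}\ \sup_\lambda|H(\lambda)-G(\lambda)|^2.$$

Indeed, $R$ depends linearly on the spectral measure, and (2) holds. Moreover, $\overline J(F)=\sup_\lambda|H-\widehat F|^2$, where the trigonometric polynomial $\widehat F$ is the transfer function of $F$. Theorem 1 and Fejér's theorem give the formula.

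For the ideal low-pass filter this yields $V=1/4$, which is the risk of $y_0/2$. The same holds for $H=1_{\{0\}}$, that is, for the limit in the mean-square ergodic theorem.

### 4.2 Structure and existence of minimax estimates

**Theorem 2** *Let $m=1$ and let (3) hold. A Borel estimator $f$ is minimax if and only if there is $a\in\arg\min_{\mathcal E}\overline J$ such that $f(y)=a(y)$ almost surely under every $\mathbf P\in\mathcal P$.*

**Theorem 3** *Let $\mathcal K$ be a nonempty convex compact set of covariance matrices of $y$. The following are equivalent:*

1) *the space $\mathcal E$ is reflexive;*
2) *a Borel minimax estimator exists for every $m$ and every convex compact $\mathcal R$ with $\{R_y:R\in\mathcal R\}=\mathcal K$;*
3) *assertion 2 holds for $m=1$.*

Under these conditions, the minimax estimator and the normal distribution whose covariance solves the dual problem form a saddle point, as in [1].

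The space $\mathcal E$ is reflexive if $K\le c\overline K$ for all $K\in\mathcal K$, with some constant $c$ and some $\overline K\in\mathcal K$. It is not reflexive when only the variances are prescribed and they are positive, since it is then a weighted $\ell_1$. Nor is it reflexive for stationary sequences of prescribed positive power, where its norm is a multiple of the uniform norm of the transfer function.

### 4.3 Universally measurable estimators

A function is *universally measurable* if it is measurable for the completion of every Borel probability measure. A *medial limit* is a linear functional $\Lambda$ on bounded sequences with three properties:

- $\liminf w_n\le\Lambda(w)\le\limsup w_n$;
- $\Lambda$ is universally measurable on $[-1,1]^\infty$;
- $\mathbf E\Lambda(w)=\Lambda(\mathbf Ew)$ for every uniformly bounded random sequence $w$.

Medial limits exist under the continuum hypothesis (Mokobodzki; see [11]). If ZFC is consistent, so is ZFC together with their nonexistence [14].

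Consider the scalar measurement model

$$y_k=x+\varepsilon_k,\qquad \mathbf Ex^2=1,\quad\mathbf Ex\varepsilon_k=0,\quad\mathbf E\varepsilon_k^2=1+1/k,\qquad k\ge1, \tag{5}$$

where the correlations between the errors are unknown. Its set $\mathcal R$ is convex and compact.

**Theorem 4** *The following are equivalent:*

1) *a medial limit exists;*
2) *for every $m$ and every convex compact $\mathcal R$, some universally measurable estimator has worst-case risk $V$;*
3) *such an estimator exists in model (5).*

*Hence these assertions can be neither proved nor refuted in ZFC, provided that ZFC is consistent.*

## 5 Algorithm for the dual problem solution

The second equality in (4) follows from a standard procedure. It uses regularization as in [3] and the saddle-point argument of [5]. Let $R_y^{(n)}$ and $R_{xy}^{(n)}$ be the blocks corresponding to $y_1,\dots,y_n$. For $n=1,2,\dots$ proceed as follows.

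1) For $F\in\mathbf R^{m\times n}$ put $J_n(F,R)=J(F,R)+n^{-1}\mathrm{tr}\{FF^*\}$. Its minimizer is $F_n(R)=R_{xy}^{(n)}(R_y^{(n)}+n^{-1}I)^{-1}$, which is continuous in $R$.
2) Find a maximum point $\overline R_n$ of $\underline J_n(R)=J_n(F_n(R),R)$ on $\mathrm{cl}[\mathcal R]$.
3) Put $F_n=F_n(\overline R_n)$.

**Lemma 1** *We have $\overline J(F_n)\to v$. Every cluster point $\overline R$ of $\{\overline R_n\}$ satisfies $\underline J(\overline R)=v=\max_{\mathrm{cl}[\mathcal R]}\underline J$.*

*Proof.* For $R\in\mathcal R$ and $R_t=(1-t)\overline R_n+tR$,

$$\underline J_n(\overline R_n)\ge\underline J_n(R_t)\ge(1-t)\underline J_n(\overline R_n)+tJ_n(F_n(R_t),R).$$

Cancel, divide by $t$ and let $t\to0$. This gives $J_n(F_n,R)\le\underline J_n(\overline R_n)$. Hence for every $F\in\mathcal L$ and all large $n$,

$$v\le\overline J(F_n)\le J(F,\overline R_n)+n^{-1}\mathrm{tr}\{FF^*\}.$$

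By continuity, $J(F,\cdot)\le\overline J(F)$ on $\mathrm{cl}[\mathcal R]$. It follows that $\overline J(F_n)\to v$ and that $\underline J\le v$ on $\mathrm{cl}[\mathcal R]$. Passing to the limit along a subsequence gives $J(F,\overline R)\ge v$ for every $F$. ∎

## 6 Proofs of the main results

We repeatedly use the following observation. Let $\mathbf P$ be centered with covariance $R'\le R\in\mathcal R$, and let $0<t<1$. Then

$$(1-t)\mathbf P+t\,\mathcal N\big(0,\ t^{-1}(R-(1-t)R')\big)\in\mathcal P. \tag{6}$$

Letting $t\to0$, we see that $\Im(f,\mathbf P)$ does not exceed the worst-case risk of $f$ on $\mathcal P$.

### 6.1 Series with random gaps

We construct a fixed series whose mean-square sum becomes random when zeros are inserted at random between its terms.

For a random sequence $s=(s_n)_{n\ge1}$ in $\mathbf R^m$, let $N(s)$ be the infimum of $(\sum w_n)^{1/2}$ over weights $w_n\ge0$ such that

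$$\mathbf E\Big(\sum_nc_n^*s_n\Big)^2\le\sum_nw_n\|c_n\|^2 \tag{7}$$

for all nonrandom finitely supported $(c_n)$. Four properties are needed.

a) If $N(s)<\infty$, then $\sum s_n$ converges in mean square. Indeed, (7) gives $\mathbf E\|\sum_{n=k}^ls_n\|^2\le m\sum_{n=k}^lw_n$.

b) If each position is used by only finitely many sequences $s^i$, then $N(\sum s^i)\le\sum N(s^i)$. To see this, take weights $w^i$ with totals $\rho_i^2>0$. By the Minkowski and Cauchy–Schwarz inequalities, $(\sum_i\rho_i)\sum_iw^i/\rho_i$ are weights for the sum.

c) If $N(s)\le\rho$ conditionally on each value of a finite-valued random variable, then $N(s)\le\rho$. This follows by averaging the weights.

d) A nonrandom increasing relabelling of the positions does not change $N$.

A *word* is a finite sequence $(t_1,\dots,t_k)$ of vectors. A *placement* of it is a random sequence with $s_{n_j}=t_j$ and zeros elsewhere. Here $n_1<\dots<n_k$ are random and lie in a nonrandom finite interval, called the *window*.

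We say that a word *has cost $\rho$* if some placement has $N(s)\le\rho$. The empty word has cost zero. By b) and d), costs add under concatenation, since consecutive windows can be used. Write $[\sigma]_h$ for the word consisting of $h$ copies of $\sigma/h$.

**Lemma 2** *Let $h,q$ be positive integers and let the word $W$ have cost $\rho$. Then $[\sigma]_h\,W\,[-\sigma]_{qh}$ has cost $\rho+37\|\sigma\|/\sqrt h$.*

*Proof.* First let $W$ be empty. By homogeneity it suffices to take $m=1$ and $\sigma=1$. Put

$$I_j=\{q2^{j-1},\dots,q2^j-1\},\quad j=1,\dots,h,\qquad T=q2^h.$$

Let $\tau$ be uniform on $\{T+1,\dots,2T\}$. Given $\tau$, place the letters independently as follows. Put one letter $1/h$ uniformly in each interval $\tau-I_j$. Split each $\tau+I_j$ into $q$ equal intervals, and put one letter $-1/(qh)$ uniformly in each of them. This is a placement with window $\{1,\dots,3T\}$.

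Let $\mu_j$ be the uniform distribution on $I_j$. Then $\mathbf E\{s_n\mid\tau\}=\psi(n-\tau)$, where

$$\psi(k)=\frac1h\sum_{j=1}^h\big(\mu_j(-k)-\mu_j(k)\big).$$

For $0<|\lambda|\le\pi$ put $b_j=q2^{j-1}|\lambda|$. The inequality $|\sin u|\le|u|$ and summation of a geometric progression give

$$\Big|\sum_k\mu_j(k)\sin k\lambda\Big|\le\min(2b_j,\ \pi/b_j).$$

Summing separately over $b_j\le1$ and $b_j>1$, we obtain $|\widehat\psi(\lambda)|\le2(4+2\pi)/h\le21/h$. By Parseval's identity,

$$\mathbf E\Big(\sum_nc_n\psi(n-\tau)\Big)^2\le\frac{441}{h^2T}\sum_{n=1}^{3T}c_n^2.$$

By conditional independence, the mean conditional variance of $\sum_jt_jc_{n_j}$ is at most

$$\sum_nc_n^2\sum_jt_j^2\,\mathbf P\{n_j=n\}.$$

These last weights have total $\sum t_j^2\le2/h$. Thus $N(s)^2\le1323/h^2+2/h\le37^2/h$.

For general $W$, take an independent placement of $W$ with $N\le\rho$ and window $\{1,\dots,L\}$. Multiply all the positions constructed above by $L+1$, and shift the placement of $W$ by $(L+1)\tau$. It then lies between the two runs. Properties b)–d) complete the proof. ∎

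**Lemma 3** *For every $\theta\in(0,1)$ there are nonrandom vectors $t_1,t_2,\dots\in\mathbf R^m$ and random integers $1\le n_1<n_2<\cdots$ with the following property. The sequence with $s_{n_j}=t_j$ and zeros elsewhere has $N(s)<1$, and its mean-square sum $S$ is bounded and satisfies*

$$\mathbf ES=0,\qquad\mathbf ESS^*=\theta^2I.$$

*Proof.* Let $p=2m$, and let $\sigma_1,\dots,\sigma_p$ be the vectors $\pm\sqrt m\,e_k$, where $e_k$ are the coordinate vectors. Fix $h$ and put $h_r=4^rh$. Consider the infinite word $W_0W_1W_2\cdots$, in which

$$W_r=[\sigma_1]_{h_r}[-\sigma_1]_{h_r}\cdots[\sigma_p]_{h_r}[-\sigma_p]_{h_r}$$

consists of $p$ pairs of opposite runs. For each $i\le p$, this same infinite word can be cut as

$$X\ [\sigma_i]_h\ Y_0\,Y_1\,Y_2\cdots,\qquad Y_r=[-\sigma_i]_{h_r}\,Z_r\,[\sigma_i]_{h_{r+1}}.$$

Here $X$ consists of the first $i-1$ pairs of $W_0$. The word $Z_r$ consists of the last $p-i$ pairs of $W_r$ and the first $i-1$ pairs of $W_{r+1}$.

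The words $X$ and $Y_r$ have zero sum. By Lemma 2, $X$ has cost $37p\sqrt{m/h}$ and $Y_r$ has cost $37p\,2^{-r}\sqrt{m/h}$.

Place these words in consecutive windows. Enlarge the first window, if necessary, so that $[\sigma_i]_h$ occupies the same nonrandom set $\Delta$ of $h$ positions for every $i$. Now choose $i$ uniformly at random.

The part of the sequence outside $\Delta$ has $N\le111p\sqrt{m/h}$, by b) and c). The part on $\Delta$ has $N\le1$, because $\mathbf E\sigma_i\sigma_i^*=I$ and therefore

$$\mathbf E\Big(\frac1h\sum_{n\in\Delta}c_n^*\sigma_i\Big)^2=\Big\|\frac1h\sum_{n\in\Delta}c_n\Big\|^2\le\frac1h\sum_{n\in\Delta}\|c_n\|^2.$$

Hence $N(s)\le1+111p\sqrt{m/h}<1/\theta$ for large $h$.

Given $i$, the partial sum at the end of the window of each $Y_r$ equals $\sigma_i$. So the mean-square sum is $\sigma_i$. Finally, multiply all letters by $\theta$. ∎

### 6.2 Proof of Theorem 1

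By Lemma 1, it remains to show that every $f\in\mathcal B$ has worst-case risk at least $v$. We use the Galvin–Prikry theorem [10]:

*If the infinite subsets of $\mathbf N$, regarded as points of $\{0,1\}^{\mathbf N}$, are divided into finitely many Borel classes, then there is an infinite set $M$ all of whose infinite subsets lie in one class.*

*Step 1: admissible directions that leave the first observations unchanged.* Take $\overline R$ from Lemma 1. Under $\overline R$, project $x$ on the closed linear span of the observations, and let $C$ be the covariance of the residual. Then

$$\mathrm{tr}\{C\}=v,\qquad \overline R\ge\mathrm{diag}[C,O].$$

Fix $\theta\in(0,1)$ and put $D=\theta C^{1/2}$.

The blocks of matrices from $\mathcal R$ corresponding to $(x,y_1,\dots,y_n)$ form a finite-dimensional convex set. Its closure contains the block of $\overline R$. Mix this block, with weight $\theta^2$, with a relative interior point of the set. The mixture belongs to the set. Hence there is $R_n\in\mathcal R$ under which

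$$\mathbf E\Big(c^*x+\sum_{k\le n}a_ky_k\Big)^2\ge\|Dc\|^2\quad\text{for all }c,a.$$

Thus $c^*x+\sum_{k\le n}a_ky_k\mapsto Dc$ is a well-defined contraction from a subspace of $L^2$ into $\mathbf R^m$. Extend it to $L^2$ by orthogonal projection. Writing the images of the coordinates of $z$ as rows, we get a matrix

$$\Gamma_n=\begin{pmatrix}D\\U_n\end{pmatrix},\qquad\Gamma_n\Gamma_n^*\le R_n, \tag{8}$$

in which the first $n$ rows of $U_n$ are zero.

*Step 2: records on which $f$ is almost constant.* Take $t_j$, $n_j$ and $S$ from Lemma 3. For an infinite set $A=\{a_1<a_2<\cdots\}$ put

$$Y(A)=\sum_jU_{a_j}t_j\in\mathbf R^\infty.$$

The $k$-th coordinate is a finite sum depending only on $A\cap[1,k)$. So $Y$ is continuous.

Let $\Pi$ be the metric projection onto a closed ball containing all values of $\pm DS$. Divide this ball into finitely many Borel cells of diameter at most $\delta$. Classify the sets $A$ by the pair of cells containing $\Pi f(Y(A))$ and $\Pi f(-Y(A))$. The Galvin–Prikry theorem gives $M=\{k_1<k_2<\cdots\}$ and vectors $c_+,c_-$ such that

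$$\|\Pi f(\pm Y(A))-c_\pm\|\le\delta\quad\text{for all infinite }A\subset M. \tag{9}$$

*Step 3: an unfavourable distribution on these records.* Let $A=\{k_{n_1},k_{n_2},\dots\}$, and let $s$ carry $t_j$ at position $k_{n_j}$. By d), $N(s)<1$, and the mean-square sum is still $S$. Choose weights in (7) with $\sum w_n=1$. With an independent uniform random sign $\zeta$, put

$$z=\zeta\sum_n\Gamma_ns_n,\qquad\text{that is,}\qquad x=\zeta DS,\quad y=\zeta Y(A).$$

This vector is centered. For finitely supported $b$, relations (7) and (8) give

$$\mathbf E(b^*z)^2\le\sum_nw_n\|\Gamma_n^*b\|^2\le b^*\Big(\sum_nw_nR_n\Big)b.$$

The last matrix lies in $\mathcal R$ by (2). By (6), the worst-case risk of $f$ is at least its risk under the distribution of $z$.

Since $\Pi x=x$, and $S$ is centered and independent of $\zeta$, inequality (9) yields

$$\big(\mathbf E\|f(y)-x\|^2\big)^{1/2}\ge\big(\mathbf E\|c_\zeta-\zeta DS\|^2\big)^{1/2}-\delta\ge\theta^2\sqrt v-\delta.$$

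Let $\delta\to0$ and $\theta\to1$. ∎

### 6.3 Proofs of Theorems 2 and 3

Let $L(\mathbf Q)$ denote the closed linear span of the observations in $L^2(\mathbf Q)$.

**Lemma 4** *Let $m=1$ and let (3) hold. If a universally measurable $f$ has worst-case risk at most $V$, then $f\in L(\mathbf Q)$ for every $\mathbf Q\in\mathcal Q$, and $\sup_{\mathcal Q}\mathbf E_{\mathbf Q}f^2<\infty$.*

*Proof.* Let $\mathbf Q$ have covariance $R_y$, where $R\in\mathcal R$. The linear regression of $x$ on $y$ under $R$ determines, by isometry, an element $\ell_R\in L(\mathbf Q)$. Let $e$ be any centered variable of unit variance that is uncorrelated with $y$. Put

$$x=\ell_R(y)+\underline J(R)^{1/2}e.$$

Then $(x,y)$ has covariance $R$. Taking $e$ independent of $y$ shows that $(\mathbf E_{\mathbf Q}f^2)^{1/2}\le V^{1/2}+R_x^{1/2}$, which is bounded on $\mathcal R$.

Let $f_\perp$ be the component of $f$ orthogonal to $L(\mathbf Q)$ and to the constants, and let $d(\mathbf Q)$ be its norm. If $d(\mathbf Q)>0$, take instead $e=-f_\perp/d(\mathbf Q)$. In either case,

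$$V\ge(\mathbf E_{\mathbf Q}f)^2+\big(\underline J(R)^{1/2}+d(\mathbf Q)\big)^2. \tag{10}$$

Take another such pair $(\mathbf Q',R')$, and put $\mathbf Q_t=(1-t)\mathbf Q'+t\mathbf Q$ and $R_t=(1-t)R'+tR$. Then $d(\mathbf Q_t)\ge\sqrt t\,d(\mathbf Q)$ and $\underline J(R_t)\ge(1-t)\underline J(R')$. Apply (10) to $(\mathbf Q_t,R_t)$ and let $\underline J(R')\to V$, as (3) permits. We get

$$\sqrt V\ge\sqrt{(1-t)V}+\sqrt t\,d(\mathbf Q).$$

Dividing by $\sqrt t$ and letting $t\to0$ gives $d(\mathbf Q)=0$.

In particular $d(\mathbf Q_{1/2})=0$, so $\mathbf E_{\mathbf Q}f=\mathbf E_{\mathbf Q'}f$. By (10), the square of this common mean is at most $V-\underline J(R')$ for every $R'$. Hence the mean is zero. ∎

*Proof of Theorem 2.* Sufficiency follows from Theorem 1. Conversely, let $f\in\mathcal B$ be minimax. Let $\mathcal R'$ be the set of covariances of $(f(y),y)$ under all $\mathbf Q\in\mathcal Q$. By Lemma 4 these vectors are centered and their variances are bounded. The class $\mathcal Q$ is closed under countable mixtures, so $\mathcal R'$ satisfies the assumptions of Section 2.

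We claim that $f$ has zero risk in the model $\mathcal R'$. Let a centered pair $(x,y)$ have the same covariance as $(f(y),y)$ has under $\mathbf Q$, and let $\mathbf Q'$ be the distribution of its second component. Apply Lemma 4 to $(\mathbf Q+\mathbf Q')/2$. It gives finite forms $a_n$ converging to $f$ in both $L^2(\mathbf Q)$ and $L^2(\mathbf Q')$. Equality of the covariances gives

$$\mathbf E(x-a_n(y))^2=\mathbf E_{\mathbf Q}(f-a_n)^2\to0.$$

Thus $x=f(y)$ almost surely, which proves the claim.

Theorem 1, applied to $\mathcal R'$, now provides finite forms $b_n$ with $\sup_{\mathcal Q}\mathbf E_{\mathbf Q}(f-b_n)^2\to0$. They converge in $\mathcal E$ to an element $a$. This element agrees with $f$ almost surely under every $\mathbf Q$, and $\overline J(a)=V=\inf_{\mathcal E}\overline J$. ∎

*Proof of Theorem 3.* If $\mathcal E$ is reflexive, the convex, continuous and coercive functional $\overline J$ attains its infimum on $\mathcal E^m$. By Theorem 1 the minimizer is minimax. So 1) implies 2), and 2) trivially implies 3).

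Suppose that $\mathcal E$ is not reflexive. By James's theorem [15], a nonreflexive separable Banach space has a functional of norm one that does not attain its norm on the unit ball. Let $u$ be such a functional on $\mathcal E$, identified with the sequence of its values on the coordinate forms.

Consider the set

$$\mathcal U=\{w\in\mathbf R^\infty:ww^*\le K\text{ for some }K\in\mathcal K\}.$$

It is compact. It is also convex, because $w\mapsto ww^*$ is convex in the matrix order. For every finite form, $\max_{w\in\mathcal U}a^*w=\|a\|_{\mathcal E}$, as the choice $w=Ka/(a^*Ka)^{1/2}$ shows. By separation in $\mathbf R^\infty$ we have $u\in\mathcal U$. So $uu^*\le K_0$ for some $K_0\in\mathcal K$.

Let $\mathcal R$ be the convex hull of the positive-semidefinite matrices

$$\begin{pmatrix}4&2u^*\\2u&K_0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0\\0&K\end{pmatrix},\quad K\in\mathcal K.$$

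This set is compact, and its observation covariances form exactly $\mathcal K$. We have

$$\overline J(a)=\max\{\|a\|_{\mathcal E}^2,\ 4-4u(a)+a^*K_0a\}\ge\max\{\|a\|_{\mathcal E}^2,\ (2-u(a))^2\}\ge1.$$

Elements with $\|a\|_{\mathcal E}\le1$ and $u(a)\to1$ show that the infimum is $1$. A minimizer would satisfy $\|a\|_{\mathcal E}\le1$ and $u(a)\ge1$, which is impossible. The model is compact and so satisfies (3). By Theorem 2 it has no Borel minimax estimator. ∎

### 6.4 Proof of Theorem 4

1) ⇒ 2). Let $F_n\in\mathcal L$ satisfy $\sup_n\overline J(F_n)<\infty$. Let $T_b$ denote truncation to $[-b,b]$, for $b=1,2,\dots$. For $i\le m$ put

$$g_{b,i}(y)=\Lambda\big(T_b(F_ny)_i\big),\qquad h_{b,i}=\Lambda\big((T_b(F_ny)_i-T_bx_i)^2\big),$$

where $\Lambda$ acts on the index $n$. Positivity of $\Lambda$ gives $(g_{b,i}-T_bx_i)^2\le h_{b,i}$, and $h_{b,i}$ increases with $b$.

Define $f_i=\liminf_bg_{b,i}$ where this is finite, and $f_i=0$ elsewhere. Then $f$ is universally measurable and $(f_i-x_i)^2\le\sup_bh_{b,i}$. For $\mathbf P\in\mathcal P$ with covariance $R$, monotone convergence and the properties of $\Lambda$ give

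$$\Im(f,\mathbf P)\le\Lambda\big(J(F_n,R)\big)\le\limsup_nJ(F_n,R). \tag{11}$$

With $F_n$ from Section 5, the worst-case risk is at most $V$. It is at least $V$, because $\mathcal N(0,\overline R)\in\mathcal P$.

The implication 2) ⇒ 3) is trivial.

3) ⇒ 1). Let $f$ be the given estimator in model (5), and let $\mu$ be any distribution on a cube $[-b,b]^\infty$. Symmetrize $\mu$ and mix it with the unit mass at zero, so that all variances become at most one. The resulting covariance is dominated by an element of $\mathcal K$. Construction (6) then gives $\mathbf Q\in\mathcal Q$ and a constant $c$ with $\mu\le c\mathbf Q$.

By Lemma 4, $f$ is a limit of finite linear forms in $L^2(\mu)$. Taking $\mu$ with finite support shows that $f$ is linear on bounded sequences. Mixing a general $\mu$ with the unit mass at its mean shows that $\mathbf E_\mu f(w)=f(\mathbf E_\mu w)$.

The estimators $y_k/2$ show that $V\le1/2$. Let $\mathbf 1=(1,1,\dots)$ and let $w_k^2\le1+1/k$ for all $k$. Take $x=\zeta_1$ and $y=\zeta_1\mathbf 1+\zeta_2w$, with independent uniform signs. This covariance is dominated by an element of $\mathcal R$, so (6) gives

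$$(1-f(\mathbf 1))^2+f(w)^2\le1/2.$$

The choice $w=\mathbf 1$ forces $f(\mathbf 1)=1/2$. Hence $|f(w)|\le1/2$ for all such $w$. The choices $w=\mathbf 1\pm\delta e_k$, with small $\delta$, now give $f(e_k)=0$.

So $\Lambda=2f$ has norm one on bounded sequences, equals one at $\mathbf 1$, and vanishes on finitely supported sequences. It therefore lies between $\liminf$ and $\limsup$, and it is a medial limit. ∎

## 7 Examples

Consider the Wiener filtering model

$$x=\xi_0,\qquad y_k=\xi_k+\varepsilon_k,\quad k\in\mathbf Z, \tag{12}$$

where $\xi$ and $\varepsilon$ are centered, mutually uncorrelated, wide-sense stationary sequences. Their spectral densities are taken with respect to $d\lambda/2\pi$. Put $B=(-\pi/2,\pi/2)$.

Every centered distribution of $(x,y)$ with such a covariance does arise from (12). To see this, define the remaining $\xi_k$ as their linear regressions on $(x,y)$ plus a normal residual sequence independent of $(x,y)$.

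### 7.1 Prescribed band powers

Let the signal have power $\alpha$ in $B$ and $1-\alpha$ outside $B$. Let the noise have power $1-\alpha$ in $B$ and $\alpha$ outside $B$. The densities are otherwise arbitrary, so (2) holds.

The classical robust filter for such classes [7] is piecewise constant. Here it equals $\alpha$ on $B$ and $1-\alpha$ outside. Its error is $2\alpha(1-\alpha)$ for all admissible densities, and it is optimal for the densities that are constant on $B$ and on its complement. Thus

$$\max_{R\in\mathcal R}\underline J(R)=2\alpha(1-\alpha).$$

The closure of $\mathcal R$ contains the case in which both spectra are concentrated at $\pm\pi/2$. There

$$J(F,R)=|1-\widehat F(\pi/2)|^2+|\widehat F(\pi/2)|^2\ge1/2.$$

The estimate $y_0/2$ always has risk $1/2$. By Theorem 1, $V=1/2$, and $y_0/2$ is minimax among all Borel estimators.

For $\alpha=0.9$ the spectral calculation gives $0.18$, while the minimax risk is $0.5$. For $\alpha=1$ the signal and the noise occupy disjoint bands, yet no Borel estimator improves on $y_0/2$ in the worst case.

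If a medial limit exists, apply (11) to the Fejér means of the classical filter. This gives a universally measurable estimator with worst-case risk $2\alpha(1-\alpha)$. Hence Theorem 1 cannot be extended in ZFC to universally measurable estimators, provided that ZFC is consistent.

### 7.2 Contaminated white noise

Let the signal have density $1_B$. Let the noise have density $1+g$, where $g\ge0$ is an unknown even density of unit power. For $F\in\mathcal L$,

$$\overline J(F)=\int_B|1-\widehat F|^2\frac{d\lambda}{2\pi}+\int_{-\pi}^{\pi}|\widehat F|^2\frac{d\lambda}{2\pi}+\max_\lambda|\widehat F|^2.$$

For $g=2\cdot1_B$ the Wiener filter is $H=\frac14\,1_B$, and $\underline J=3/8$. Along the Fejér means of $H$, $\overline J$ tends to $3/8$. So $V=3/8$, there is no duality gap, and the dual problem has a solution in $\mathcal R$. Moreover, $R_y\ge I$ throughout $\mathcal R$. With finitely many observations, such strict positivity ensures that the dual solution yields a minimax estimate [1, Corollary 1].

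Here the norm of $\mathcal E$ is equivalent to the uniform norm, so every element of $\mathcal E$ has a continuous transfer function. A minimizer of $\overline J$ would be optimal for $g=2\cdot1_B$. Its transfer function would then equal $H$ almost everywhere, which is impossible. By Theorem 2, every Borel estimator has worst-case risk strictly greater than $3/8$.
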